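# A Short Analysis of Calibrated Precision Matrix Estimation for High-Dimensional Elliptical Distributions

Claude

*Autonomous unpublished manuscript*

***Abstract*— We give a short, self-contained proof of the rates of convergence that Zhao and Liu state for their calibrated precision matrix estimator, EPIC. The proof evaluates the residual at the population correlation matrix, which removes the restricted eigenvalue analysis and treats all matrix norms together. One correction is necessary: the printed scale of Catoni's M-estimator lacks a factor $\sqrt{\log d}$, and we show by example that the theorem is false without it. With that factor restored, we obtain the stated rates and confidence level under the stated conditions. The same proof gives a valid bound for the printed scale.**

***Index Terms*— Precision matrix, calibration, elliptical distribution, Catoni's M-estimator, rate of convergence.**

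## I. Introduction

This paper concerns the estimation of a sparse precision matrix from heavy-tailed data. We observe $n$ independent copies of a random vector $\boldsymbol X\in\mathbb R^d$ with covariance matrix $\mathbf\Sigma$, where $d$ may be much larger than $n$. The target is $\mathbf\Omega=\mathbf\Sigma^{-1}$, and each of its columns has at most $s$ nonzero entries.

For light-tailed data, [2] introduce the CLIME estimator and bound its spectral norm error by a multiple of $\|\mathbf\Omega\|_1^2\,s\sqrt{\log d/n}$. For elliptical data with bounded fourth moments, Zhao and Liu [12] introduce EPIC, which combines Kendall's tau, Catoni's M-estimator [4], and the calibration device of [7]. Their main result [12, Theorem IV.1] asserts that, with probability at least $1-3/d$,

$$\|\widehat{\mathbf\Omega}-\mathbf\Omega\|_p\le C_1Ms\sqrt{\frac{\log d}{n}},\qquad p=1,2,\tag{1}$$

$$\frac1d\|\widehat{\mathbf\Omega}-\mathbf\Omega\|_{\mathrm F}^2\le C_2M^2\frac{s\log d}{n},\tag{2}$$

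where $M$ bounds the matrix $\ell_1$ norm of the inverse correlation matrix.

The proof in [12] is the simplest earlier proof we know, and it has three laborious steps: (i) It establishes a restricted eigenvalue bound for the estimated correlation matrix, which may be indefinite. (ii) It solves two self-bounding inequalities, one for the residual and one for the calibration variable, each under its own sample size condition. (iii) It expands the final error into seven terms and bounds them separately in each norm.

Our proof needs none of these steps. We bound the residual at the population correlation matrix, which is positive definite by assumption. One chain of three inequalities then replaces (i) and (ii), and one entrywise inequality replaces (iii). The only nonelementary result we quote is Hoeffding's inequality for U-statistics.

The ingredients are known. Passing from a noisy matrix to the noiseless one is the method of [11, Theorems 1 and 3] in errors-in-variables regression, and it also underlies the analysis of CLIME [2]. For a related program with an auxiliary variable, [1, Theorem 2] gives a bound proportional to the $\ell_1$ norm of the target without an upper limit on the sparsity. Closest of all, versions of our inequalities (B.2) and (B.3) appear in [12, Appendix G], where they serve only for the max norm. The simplification comes from observing that they also yield (1) and (2).

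One point in the statement of [12] has to be corrected. The scale printed in its equations (10) and (11) does not depend on $d$, whereas its proof uses a deviation bound that [4] establishes for a scale of order $\sqrt{\log d/n}$. We prove (1) and (2) in full for every scale of this order. For the printed scale they are false in general, and we prove them with an additional error term that cannot be dropped.

We fix notation in §II and recall the estimator in §III. The results are stated in §IV and discussed in §V. Appendices A–C contain the entire proof of the main theorem.

## II. Background

For a vector $\boldsymbol v$ and an index set $S$, let $\boldsymbol v_S$ be the restriction of $\boldsymbol v$ to $S$. For $\mathbf A\in\mathbb R^{d\times d}$ with columns $\mathbf A_{*j}$, put $\|\mathbf A\|_1=\max_j\|\mathbf A_{*j}\|_1$ and $\|\mathbf A\|_{\max}=\max_{k,j}|\mathbf A_{kj}|$. The spectral and Frobenius norms are $\|\mathbf A\|_2$ and $\|\mathbf A\|_{\mathrm F}$. We have $\|\mathbf A\boldsymbol v\|_\infty\le\|\mathbf A\|_{\max}\|\boldsymbol v\|_1$, and $\|\mathbf A\|_2\le\|\mathbf A\|_1$ if $\mathbf A$ is symmetric. Throughout, $n,d\ge2$.

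The symbol $\|\cdot\|_*$ stands for any one of

$$\|\cdot\|_1,\qquad d^{-1/2}\|\cdot\|_{\mathrm F},\qquad\|\cdot\|_{\max}.$$

Each of these norms is nondecreasing in the absolute values of the entries, and each is at most $\|\cdot\|_1$.

*Definition II.1:* We write $\boldsymbol X\sim EC(\boldsymbol\mu,\xi,\mathbf\Sigma)$ if

$$\boldsymbol X\overset d=\boldsymbol\mu+\xi\mathbf A\boldsymbol U,$$

where $\mathbf A\mathbf A^T=\mathbf\Sigma\succ0$, the vector $\boldsymbol U$ is uniform on the unit sphere of $\mathbb R^d$, and $\xi\ge0$ is continuous and independent of $\boldsymbol U$ with $\mathbb E\xi^2=d$.

With this normalization $\mathbf\Sigma$ is the covariance matrix. Let $m_j=\mathbb EX_j^2$, let $\theta_j$ be the standard deviation of $X_j$, and let $\mathbf\Theta=\operatorname{diag}(\theta_1,\dots,\theta_d)$. If $\mathbf Z$ is the correlation matrix and $\mathbf\Gamma=\mathbf Z^{-1}$, then $\mathbf\Omega=\mathbf\Theta^{-1}\mathbf\Gamma\mathbf\Theta^{-1}$.

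## III. Method

We recall the three stages of EPIC [12], leaving the scale of the M-estimator as a free parameter. The observations are $\boldsymbol x_i=(x_{i1},\dots,x_{id})^T$ for $i=1,\dots,n$.

### A. Correlation and Standard Deviation Estimation

Set $\widehat{\mathbf Z}_{jj}=1$. For $k\ne j$, set $\widehat{\mathbf Z}_{kj}=\sin(\pi T_{kj}/2)$, where

$$T_{kj}=\binom n2^{-1}\sum_{i<i'}\operatorname{sign}\big((x_{ik}-x_{i'k})(x_{ij}-x_{i'j})\big)$$

is Kendall's tau statistic.

The function $\psi(x)=\operatorname{sign}(x)\log(1+|x|+x^2/2)$ is an odd increasing bijection of $\mathbb R$. Given a scale $\alpha>0$, define $\widehat\mu_j$ and $\widehat m_j$ by

$$\sum_{i=1}^n\psi\big(\alpha(x_{ij}-\widehat\mu_j)\big)=0,\qquad\sum_{i=1}^n\psi\big(\alpha(x_{ij}^2-\widehat m_j)\big)=0.$$

Fix constants $K_{\min}$ and $K_{\max}$ such that $0<K_{\min}\le\theta_j^2$ and $\max\{\operatorname{Var}(X_j),\operatorname{Var}(X_j^2)\}\le K_{\max}$ for all $j$. Put

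$$\widehat\theta_j=\sqrt{\max\{\widehat m_j-\widehat\mu_j^2,\ K_{\min}\}},\qquad\widehat{\mathbf\Theta}=\operatorname{diag}(\widehat\theta_1,\dots,\widehat\theta_d).$$

The scale printed in [12] and the corrected scale are, respectively,

$$\alpha_0=\sqrt{\frac{2}{nK_{\max}}},\qquad\alpha_1=\sqrt{\frac{2\log d}{nK_{\max}}}.$$

### B. Calibrated Estimation of the Inverse Correlation Matrix

Fix $c>0$ and $\lambda>0$. For each $j$, let $(\widehat{\mathbf\Gamma}_{*j},\widehat\tau_j)$ be any solution of

$$\min_{\boldsymbol v,\tau}\ \|\boldsymbol v\|_1+c\tau\quad\text{s.t.}\quad\|\widehat{\mathbf Z}\boldsymbol v-\mathbf I_{*j}\|_\infty\le\lambda\tau,\quad\|\boldsymbol v\|_1\le\tau.\tag{3}$$

We do not need the restriction $c<1$ imposed in [12].

### C. Rescaling and Symmetrization

Let $\widetilde{\mathbf\Omega}=\widehat{\mathbf\Theta}^{-1}\widehat{\mathbf\Gamma}\widehat{\mathbf\Theta}^{-1}$. The final estimator is any

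$$\widehat{\mathbf\Omega}\in\operatorname*{argmin}_{\mathbf B=\mathbf B^T}\|\mathbf B-\widetilde{\mathbf\Omega}\|_*.\tag{4}$$

As in [12], the norm in (4) matches the norm in which the error is measured, and the matrix $\ell_1$ norm is used for the spectral error.

## IV. Statistical Properties

The conditions of [12] are as follows:

(A.1) The largest eigenvalue of $\mathbf\Gamma$ is at most $\kappa_u$, $\|\mathbf\Gamma\|_1\le M$, and each column of $\mathbf\Gamma$ has at most $s$ nonzero entries;

(A.2) $0<\theta_{\min}\le\theta_j\le\theta_{\max}$ for all $j$;

(A.3) $|\mu_j|\le\mu_{\max}$ and $\mathbb EX_j^4\le K$ for all $j$;

(A.4) $s^2\log d/n\to0$.

Here $s$, $d$, and $M$ may grow with $n$, and the other bounds are constants. Define

$$\varepsilon=\alpha K_{\max}+\frac{3\log d}{n\alpha}\tag{5}$$

and the events

$$\mathcal D_1=\big\{\|\widehat{\mathbf Z}-\mathbf Z\|_{\max}\le\lambda\big\},\qquad\mathcal D_2=\big\{|\widehat\mu_j-\mu_j|\le\varepsilon,\ |\widehat m_j-m_j|\le\varepsilon\ \text{ for all }j\big\}.$$

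The main theorem rests on two lemmas, one probabilistic and one deterministic.

*Lemma 1:* Let $\boldsymbol X\sim EC(\boldsymbol\mu,\xi,\mathbf\Sigma)$. If $\lambda=\kappa_1\sqrt{\log d/n}$ with $\kappa_1\ge3\pi/\sqrt2$, then $\mathbb P(\mathcal D_1)\ge1-1/d$. If $\varepsilon\le\sqrt{K_{\max}}$, then $\mathbb P(\mathcal D_2)\ge1-2/d$.

*Lemma 2:* Suppose that (A.1) and $\mathcal D_1$ hold, and let $r=(2+1/c)M\lambda$. For every $j$, the error $\boldsymbol\delta=\widehat{\mathbf\Gamma}_{*j}-\mathbf\Gamma_{*j}$ satisfies

$$\|\boldsymbol\delta\|_1\le4\kappa_usr,\qquad\|\boldsymbol\delta\|_2\le2\kappa_u\sqrt s\,r,\qquad\|\boldsymbol\delta\|_\infty\le Mr.$$

These lemmas are proved in Appendices A and B. From now on $\lambda=\kappa_1\sqrt{\log d/n}$, where, as in [12], $\kappa_1$ is any constant for which $\mathbb P(\mathcal D_1)\ge1-1/d$. Lemma 1 supplies an explicit choice.

### A. Parameter Estimation Consistency

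The first theorem covers the matrix $\ell_1$, spectral, and Frobenius norms for a general scale.

*Theorem IV.1:* Let $\boldsymbol X\sim EC(\boldsymbol\mu,\xi,\mathbf\Sigma)$ satisfy (A.1)–(A.3). There are constants $\varepsilon_0,C>0$, depending only on $c,\kappa_u,\theta_{\min},\mu_{\max}$, and $K_{\max}$, such that if $\varepsilon\le\varepsilon_0$, then with probability at least $1-3/d$,

$$\|\widehat{\mathbf\Omega}-\mathbf\Omega\|_p\le CM(s\lambda+\varepsilon),\qquad p=1,2,\tag{6}$$

$$d^{-1/2}\|\widehat{\mathbf\Omega}-\mathbf\Omega\|_{\mathrm F}\le CM(\sqrt s\,\lambda+\varepsilon).\tag{7}$$

In particular, suppose that (A.4) holds and that $\alpha\asymp\sqrt{\log d/n}$, for example $\alpha=\alpha_1$. Then for all large $n$, the bounds (1) and (2) hold with probability at least $1-3/d$, with $C_1$ and $C_2$ independent of $n,d,s$, and $M$.

Appendix C contains the proof.

### B. Model Selection Consistency

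The same argument gives the companion result [12, Theorem IV.2].

*Theorem IV.2:* Let $\boldsymbol X\sim EC(\boldsymbol\mu,\xi,\mathbf\Sigma)$ satisfy (A.1)–(A.4), and let $\alpha\asymp\sqrt{\log d/n}$. There is a constant $C_3$ such that for all large $n$, with probability at least $1-3/d$,

$$\|\widehat{\mathbf\Omega}-\mathbf\Omega\|_{\max}\le C_3M^2\sqrt{\frac{\log d}{n}}.\tag{8}$$

If every nonzero entry of $\mathbf\Omega$ exceeds the right side of (8) in absolute value, then on the same event the support of $\widehat{\mathbf\Omega}$ contains that of $\mathbf\Omega$.

Appendix D contains the proof.

### C. Choice of the Scale

For $\alpha=\alpha_0$, formula (5) gives $\varepsilon=(2+3\log d)\sqrt{K_{\max}/(2n)}$. The bounds (6) and (7) then contain an additional term of order $M\log d/\sqrt n$. Under (A.4) they still imply (1) when $s\ge\sqrt{\log d}$, and (2) when $s\ge\log d$. The next proposition shows that the order $\log d/\sqrt n$ is attained when $s=M=1$.

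*Proposition IV.3:* Let $d=n^7$, and let $\boldsymbol X$ have the multivariate $t$-distribution with 6 degrees of freedom, mean $\mathbf 0$, and covariance $\mathbf I$. Then (A.1)–(A.4) hold with $s=M=\kappa_u=1$. Fix $c>0$, $K_{\max}\ge5$, and $0<K_{\min}\le1$, and take $\alpha=\alpha_0$. There is a constant $b>0$ such that for all large $n$ and each choice of $\|\cdot\|_*$,

$$\mathbb P\left(\|\widehat{\mathbf\Omega}-\mathbf\Omega\|_*\ge b\,\frac{\log d}{\sqrt n}\right)\ge\frac{n}{150\,d}.$$

The same holds for the spectral error. Consequently, with the scale $\alpha_0$, no constants make (1), (2), or (8) valid at confidence level $1-3/d$.

The proof is in Appendix E and is not used for the two theorems.

*Remark 1:* The distinction between the two scales is already in [4, Proposition 2.4]; see also [5]. Scales that depend on the confidence level are used for the marginal variances of elliptical data in [6]. Proposition IV.3 shows that the distinction also matters for the final EPIC estimator.

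## V. Discussion and Conclusion

The objective in (3) and the constraint $\|\boldsymbol v\|_1\le\tau$ together bound both $\|\widehat{\mathbf\Gamma}_{*j}\|_1$ and $\widehat\tau_j$ by multiples of $M$. Replacing $\widehat{\mathbf Z}$ by $\mathbf Z$ in the residual therefore costs at most $M\lambda$, which is already the order of the tolerance in (3). This is why no curvature property of $\widehat{\mathbf Z}$ is needed.

The shorter argument also asks for less. It allows every $c>0$, and for $\alpha=\alpha_1$ it uses (A.4) only through $\log d/n\to0$. Lemma 2 has no sample size condition and applies to any entrywise accurate estimator of $\mathbf Z$.

## Appendix A: Proof of Lemma 1

*Proof:* We first treat $\mathcal D_1$ by the standard argument [9], [10]. Fix $k\ne j$. The difference of two independent copies of $\boldsymbol X$ has the form $\mathbf A\boldsymbol V$, where $\boldsymbol V=\xi\boldsymbol U-\xi'\boldsymbol U'$ is rotation invariant and almost surely nonzero. Rows $k$ and $j$ of $\mathbf A$ make the angle $\phi=\arccos\mathbf Z_{kj}$, and the projection of $\boldsymbol V$ onto their span has a uniform direction. Hence $(\mathbf A\boldsymbol V)_k$ and $(\mathbf A\boldsymbol V)_j$ have opposite signs with probability $\phi/\pi$. It follows that $\mathbb ET_{kj}=1-2\phi/\pi$, that is, $\mathbf Z_{kj}=\sin(\pi\,\mathbb ET_{kj}/2)$.

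Hoeffding's inequality [8, §5a] states that a U-statistic $T$ of order two, based on $n$ i.i.d. observations and a kernel with values in $[-1,1]$, satisfies

$$\mathbb P(|T-\mathbb ET|\ge t)\le2\exp(-\lfloor n/2\rfloor t^2/2),\qquad t>0.$$

Take $t=2\lambda/\pi$, so that $t^2\ge18\log d/n$. Since the sine is 1-Lipschitz and $\lfloor n/2\rfloor\ge n/3$, we get $\mathbb P(|\widehat{\mathbf Z}_{kj}-\mathbf Z_{kj}|>\lambda)\le2d^{-3}$. Summing over the $\binom d2$ pairs gives $\mathbb P(\mathcal D_1^c)\le1/d$.

For $\mathcal D_2$ we follow [4]. We have $e^{\psi(x)}\le1+x+x^2/2$ for all $x$. This is an equality for $x\ge0$, and for $x<0$ it follows from $(1+x+x^2/2)(1-x+x^2/2)=1+x^4/4\ge1$. Thus, if $\operatorname{Var}(Y)\le K_{\max}$ and $t^2\le K_{\max}$,

$$\mathbb E\,e^{\psi(\alpha(Y-\mathbb EY-t))}\le1-\alpha t+\alpha^2K_{\max}\le e^{\alpha^2K_{\max}-\alpha t}.\tag{A.5}$$

Let $\widehat y$ solve $\sum_i\psi(\alpha(Y_i-\widehat y))=0$ for $n$ independent copies $Y_i$ of $Y$. By monotonicity of $\psi$, Markov's inequality, (A.5), and (5),

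$$\mathbb P(\widehat y\ge\mathbb EY+\varepsilon)=\mathbb P\Big(\sum_i\psi\big(\alpha(Y_i-\mathbb EY-\varepsilon)\big)\ge0\Big)\le e^{n(\alpha^2K_{\max}-\alpha\varepsilon)}=d^{-3}.$$

Apply this to the $4d$ variables $Y=\pm X_j,\pm X_j^2$. Since $\psi$ is odd, we obtain $\mathbb P(\mathcal D_2^c)\le4d^{-2}\le2/d$. □

## Appendix B: Proof of Lemma 2

*Proof:* Write $\boldsymbol\gamma,\widehat{\boldsymbol\gamma},\widehat\tau,\boldsymbol e$ for $\mathbf\Gamma_{*j},\widehat{\mathbf\Gamma}_{*j},\widehat\tau_j,\mathbf I_{*j}$. On $\mathcal D_1$ we have $\|\widehat{\mathbf Z}\boldsymbol\gamma-\boldsymbol e\|_\infty=\|(\widehat{\mathbf Z}-\mathbf Z)\boldsymbol\gamma\|_\infty\le\lambda\|\boldsymbol\gamma\|_1$. So $(\boldsymbol\gamma,\|\boldsymbol\gamma\|_1)$ is feasible for (3), and

$$(1+c)\|\widehat{\boldsymbol\gamma}\|_1\le\|\widehat{\boldsymbol\gamma}\|_1+c\widehat\tau\le(1+c)\|\boldsymbol\gamma\|_1.\tag{B.1}$$

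Consequently,

$$\|\widehat{\boldsymbol\gamma}\|_1\le\|\boldsymbol\gamma\|_1\le M,\qquad\widehat\tau\le(1+1/c)M.\tag{B.2}$$

The identity $\mathbf Z\boldsymbol\delta=(\widehat{\mathbf Z}\widehat{\boldsymbol\gamma}-\boldsymbol e)+(\mathbf Z-\widehat{\mathbf Z})\widehat{\boldsymbol\gamma}$ now gives

$$\|\mathbf Z\boldsymbol\delta\|_\infty\le\lambda\widehat\tau+\lambda\|\widehat{\boldsymbol\gamma}\|_1\le r.\tag{B.3}$$

Let $S$ be the support of $\boldsymbol\gamma$. As usual in $\ell_1$ minimization [3], (B.2) implies $\|\boldsymbol\delta_{S^c}\|_1=\|\widehat{\boldsymbol\gamma}_{S^c}\|_1\le\|\boldsymbol\gamma_S\|_1-\|\widehat{\boldsymbol\gamma}_S\|_1\le\|\boldsymbol\delta_S\|_1$. Hence $\|\boldsymbol\delta\|_1\le2\sqrt s\,\|\boldsymbol\delta\|_2$. Since every eigenvalue of $\mathbf Z$ is at least $1/\kappa_u$,

$$\|\boldsymbol\delta\|_2^2\le\kappa_u\,\boldsymbol\delta^T\mathbf Z\boldsymbol\delta\le\kappa_ur\,\|\boldsymbol\delta\|_1\le2\kappa_u\sqrt s\,r\,\|\boldsymbol\delta\|_2.$$

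This proves the $\ell_2$ bound, and the $\ell_1$ bound follows. Finally, $\mathbf\Gamma$ is symmetric, so $\|\boldsymbol\delta\|_\infty=\|\mathbf\Gamma\mathbf Z\boldsymbol\delta\|_\infty\le Mr$. □

## Appendix C: Proof of Theorem IV.1

*Proof:* Set

$$a=\frac{2}{\theta_{\min}^2},\qquad L=1+2\mu_{\max}+\sqrt{K_{\max}},\qquad\varepsilon_0=\min\Big\{\sqrt{K_{\max}},\ \frac1{aL}\Big\}.$$

We work on $\mathcal D_1\cap\mathcal D_2$, which has probability at least $1-3/d$. Truncation at $K_{\min}\le\theta_j^2$ cannot increase the distance to $\theta_j^2$, so

$$|\widehat\theta_j^2-\theta_j^2|\le\varepsilon+\varepsilon(2\mu_{\max}+\varepsilon)\le L\varepsilon\le1/a.$$

Thus all $\theta_j^2$ and $\widehat\theta_j^2$ lie in $[1/a,\infty)$. On $[1/a,\infty)^2$, the function $f(u,v)=(uv)^{-1/2}$ is at most $a$, and its partial derivatives are at most $a^2/2$ in absolute value. Since $\widetilde{\mathbf\Omega}_{kj}=f(\widehat\theta_k^2,\widehat\theta_j^2)\widehat{\mathbf\Gamma}_{kj}$ and $\mathbf\Omega_{kj}=f(\theta_k^2,\theta_j^2)\mathbf\Gamma_{kj}$,

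$$|\widetilde{\mathbf\Omega}_{kj}-\mathbf\Omega_{kj}|\le a\,|\widehat{\mathbf\Gamma}_{kj}-\mathbf\Gamma_{kj}|+a^2L\varepsilon\,|\mathbf\Gamma_{kj}|.$$

The symmetric matrix $\mathbf\Omega$ is a competitor in (4), so $\|\widehat{\mathbf\Omega}-\widetilde{\mathbf\Omega}\|_*\le\|\mathbf\Omega-\widetilde{\mathbf\Omega}\|_*$. By the triangle inequality, the monotonicity of $\|\cdot\|_*$, and $\|\mathbf\Gamma\|_*\le M$,

$$\|\widehat{\mathbf\Omega}-\mathbf\Omega\|_*\le2\|\widetilde{\mathbf\Omega}-\mathbf\Omega\|_*\le2a\|\widehat{\mathbf\Gamma}-\mathbf\Gamma\|_*+2a^2LM\varepsilon.\tag{C.1}$$

Lemma 2 gives $\|\widehat{\mathbf\Gamma}-\mathbf\Gamma\|_1\le4\kappa_usr$ and $d^{-1/2}\|\widehat{\mathbf\Gamma}-\mathbf\Gamma\|_{\mathrm F}\le2\kappa_u\sqrt s\,r$. This proves (7), and (6) for $p=1$, with $C=\max\{8a\kappa_u(2+1/c),\,2a^2L\}$. The case $p=2$ follows because $\widehat{\mathbf\Omega}-\mathbf\Omega$ is symmetric.

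If $\alpha\asymp\sqrt{\log d/n}$, then $\varepsilon\asymp\sqrt{\log d/n}$ by (5), and (A.4) ensures $\varepsilon\le\varepsilon_0$ for large $n$. Since $s\ge1$, (6) and (7) become (1) and (2). □

## Appendix D: Proof of Theorem IV.2

*Proof:* Lemma 2 gives $\|\widehat{\mathbf\Gamma}-\mathbf\Gamma\|_{\max}\le(2+1/c)M^2\lambda$. Also $M\ge1$, because $1=(\mathbf Z\mathbf\Gamma)_{jj}\le\|\mathbf\Gamma_{*j}\|_1$. As $\varepsilon\asymp\lambda\to0$, inequality (C.1) in the max norm yields (8). An entry of $\mathbf\Omega$ whose absolute value exceeds this error bound cannot be estimated by zero. □

## Appendix E: Proof of Proposition IV.3

*Proof:* Write $\boldsymbol x_i=W_i\boldsymbol G_i$ with $W_i=2/\sqrt{Q_i}$, where all $\boldsymbol G_i\sim N(\mathbf 0,\mathbf I)$ and $Q_i\sim\chi_6^2$ are independent. This distribution is elliptical. Since $\mathbb EW_i^2=1$ and $\mathbb EW_i^4=2$, we have $\mathbf\Omega=\mathbf\Gamma=\mathbf I$ and $\operatorname{Var}(X_j^2)=5$, so (A.1)–(A.4) hold. Put

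$$t=\frac{\log n}{2n\alpha}\asymp\frac{\log d}{\sqrt n}.$$

Then $t\to0$, $\lambda=o(t)$, and $\varepsilon^2=o(t)$. We take $n$ large throughout, and show that one large observation pushes many of the $\widehat m_j$ above $1+t$.

Let $R_j=\sum_{i<n}\psi(\alpha(x_{ij}^2-1-t))$. Applying (A.5) to $Y=-X_j^2$, with $-t$ in place of $t$, gives

$$\mathbb Ee^{-R_j}\le e^{n\alpha^2K_{\max}+n\alpha t}=e^2\sqrt n.$$

Hence $\mathbb P(R_j\le-\log n)\le e^2/\sqrt n$.

Let $\mathcal H=\{W_n\ge2n\}=\{Q_n\le n^{-2}\}$. The density of $Q_n$ is $q^2e^{-q/2}/16$, so $\mathbb P(\mathcal H)\sim n^{-6}/48=n/(48d)$. If $\mathcal H$ occurs and $|G_{nj}|\ge1/2$, then $x_{nj}^2\ge n^2$, and therefore

$$\psi\big(\alpha(x_{nj}^2-1-t)\big)\ge\psi(n)\ge\log n.$$

If in addition $R_j>-\log n$, the sum defining $\widehat m_j$ is positive at $1+t$, so $\widehat m_j>1+t$. By independence and $\mathbb P(|G_{nj}|\ge1/2)>0.6$,

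$$\mathbb P(\widehat m_j>1+t\mid\mathcal H)\ge0.6\,(1-e^2/\sqrt n)\ge1/2.$$

Let $F\in[0,1]$ be the fraction of indices $j$ with $\widehat m_j>1+t$. Then $\mathbb E(F\mid\mathcal H)\ge1/2$, which forces $\mathbb P(F\ge1/4\mid\mathcal H)\ge1/3$. Using Lemma 1,

$$\mathbb P\big(\{F\ge1/4\}\cap\mathcal D_1\cap\mathcal D_2\big)\ge\frac{\mathbb P(\mathcal H)}3-\frac3d\ge\frac{n}{150\,d}.$$

On this event, at least $d/4$ indices satisfy $\widehat\theta_j^2\ge1+t-\varepsilon^2$, and hence $1-\widehat\theta_j^{-2}\ge t/2$. Thus $\|\widehat{\mathbf\Theta}^{-2}-\mathbf I\|_*\ge t/4$. The symmetric matrix $\widehat{\mathbf\Theta}^{-2}$ is a competitor in (4), so Lemma 2 gives

$$\|\widehat{\mathbf\Omega}-\widehat{\mathbf\Theta}^{-2}\|_*\le2\|\widehat{\mathbf\Theta}^{-1}(\widehat{\mathbf\Gamma}-\mathbf I)\widehat{\mathbf\Theta}^{-1}\|_*\le\frac{2}{K_{\min}}\|\widehat{\mathbf\Gamma}-\mathbf I\|_*=O(\lambda)=o(t).$$

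Therefore $\|\widehat{\mathbf\Omega}-\mathbf I\|_*\ge t/5$. The spectral error obeys the same lower bound, because $\|\widehat{\mathbf\Theta}^{-2}-\mathbf I\|_2\ge t/2$ and $\|\widehat{\mathbf\Omega}-\widehat{\mathbf\Theta}^{-2}\|_2\le\|\widehat{\mathbf\Omega}-\widehat{\mathbf\Theta}^{-2}\|_1$. The last assertion follows from $t/\sqrt{\log d/n}\to\infty$ and $n/150>3$. □

## References

[1] A. Belloni, M. Rosenbaum, and A. B. Tsybakov, "Linear and conic programming estimators in high-dimensional errors-in-variables models," *J. Roy. Statist. Soc. B*, vol. 79, no. 3, pp. 939–956, 2017. Numbering follows arXiv:1408.0241.

[2] T. Cai, W. Liu, and X. Luo, "A constrained $\ell_1$ minimization approach to sparse precision matrix estimation," *J. Amer. Statist. Assoc.*, vol. 106, no. 494, pp. 594–607, 2011.

[3] E. Candès and T. Tao, "The Dantzig selector: Statistical estimation when $p$ is much larger than $n$," *Ann. Statist.*, vol. 35, no. 6, pp. 2313–2351, 2007.

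[4] O. Catoni, "Challenging the empirical mean and empirical variance: A deviation study," *Ann. Inst. Henri Poincaré Probab. Statist.*, vol. 48, no. 4, pp. 1148–1185, 2012. Numbering follows arXiv:1009.2048.

[5] L. Devroye, M. Lerasle, G. Lugosi, and R. I. Oliveira, "Sub-Gaussian mean estimators," *Ann. Statist.*, vol. 44, no. 6, pp. 2695–2725, 2016.

[6] J. Fan, H. Liu, and W. Wang, "Large covariance estimation through elliptical factor models," arXiv:1507.08377, 2015.

[7] E. Gautier and A. B. Tsybakov, "High-dimensional instrumental variables regression and confidence sets," arXiv:1105.2454, 2011.

[8] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, no. 301, pp. 13–30, 1963.

[9] F. Lindskog, A. McNeil, and U. Schmock, "Kendall's tau for elliptical distributions," in *Credit Risk: Measurement, Evaluation and Management*. Heidelberg, Germany: Physica-Verlag, 2003, pp. 149–156.

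[10] H. Liu, F. Han, and C.-H. Zhang, "Transelliptical graphical models," in *Advances in Neural Information Processing Systems 25*, 2012, pp. 800–808.

[11] M. Rosenbaum and A. B. Tsybakov, "Sparse recovery under matrix uncertainty," *Ann. Statist.*, vol. 38, no. 5, pp. 2620–2651, 2010.

[12] T. Zhao and H. Liu, "Calibrated precision matrix estimation for high-dimensional elliptical distributions," *IEEE Trans. Inf. Theory*, vol. 60, no. 12, pp. 7874–7887, 2014.
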